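\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PAR}{\mathrm{PAR}}
\newcommand{\REL}{\mathrm{REL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Optimal Rounding for Relaxed Categorical Matrix Completion with Application to Quasispecies Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent structural categorical matrix completion assigns each row of a partially observed matrix to one of a few representative rows. Relaxing both factors to their convex hulls lets a row be a mixture of $k$ components instead. We ask how many latent groups are needed to match such a relaxed fit up to a constant factor. For real-valued data no function of $k$ suffices. For categorical data the answer is $\Theta(k^3)$, whatever the size of the matrix and the number of categories. More precisely, for all $K\ge k$, the worst-case loss with $K$ groups is $\Theta(1+k/(K-k+1)^{1/3})$. The third power is caused by the missing entries. For fully observed matrices, the number of groups needed for a large constant loss $\gamma$ is $k^{2+\Theta(1/\gamma)}$. The same holds for gapless sequencing reads, up to a factor polylogarithmic in the genome length.
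\end{abstract}

\section{Introduction}

Categorical matrix completion recovers a matrix of labels, such as nucleotides or survey answers, from some of its entries. In the latent structural model of Zhang and Lin \cite{ZL}, the rows fall into $k$ groups and each group has one representative. If the labels are stored as one-hot fibers of a tensor $\mathcal R$, observed on an index set $\Omega$, the task is to minimize
\begin{equation}\label{eq:f}
f(U,\V)=\frac12\|P_\Omega(\mathcal R-U\V)\|^2
\end{equation}
over assignment matrices $U$ with one-hot rows and representative tensors $\V$ with one-hot fibers. The value of $f$ is then the number of mismatched observations. In haplotype and quasispecies reconstruction it is called the minimum error correction (MEC) score \cite{AKV,HZV}.

Zhang and Lin mention the passage to convex hulls as the usual treatment of these discrete constraints. Their own method relaxes $\V$ alone, and chooses the latent dimension in an outer loop by comparing errors at different values of $k$. Relaxing $U$ as well gives a least-squares admixture model, of the kind used to estimate ancestry \cite{Fri}. In that model, $k$ no longer counts groups. This leads to a question that joins the relaxation to the outer loop: \emph{how far must the latent dimension be raised before a discrete factorization fits about as well as a relaxed one of dimension $k$?}

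The related results that we know either lose a factor growing with $k$ or use exponentially many groups. Fuzzy $k$-means with squared memberships is within a factor $k$ of ordinary $k$-means \cite{BBB}. A grade of membership model with $k$ profiles and $m$ items can be represented as a latent class model with $k^m$ classes \cite{EFJ}. Algorithms for binary matrix factorization exploit the fact that a product of binary factors has at most $2^k$ distinct rows \cite{KPRW,VVWZ}. For \eqref{eq:f} with $m$ columns and $l$ categories, rounding every entry of $U\V$ loses only a constant factor, but counting the cells of the associated hyperplane arrangement gives only $(ml)^{O(k)}$ groups. We are not aware of an earlier constant-factor bound with polynomially many groups.

Any such bound must use the categorical nature of the data, since arbitrarily many real points on a segment are fitted exactly by mixtures of its two endpoints. Missing entries add a second difficulty. Distances between partial rows violate the triangle inequality, on which the usual rounding arguments for clustering rely.

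This work answers the question as follows.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Groups needed to match $k$ relaxed components within a large constant factor $\gamma$}\\
\textbf{Arbitrary missing entries:} $\Theta(k^3/\gamma^3)$ as $k\to\infty$.\\
\textbf{No missing entries:} $k^{2+\Theta(1/\gamma)}$ as $k\to\infty$.
}}
\medskip

Our contributions are the following.
\begin{itemize}
\item We round any relaxed solution by adding votes of random triples to its $k$ rounded components (Theorem~\ref{thm:upper}). For every number $K\ge k$ of groups, the worst-case loss is optimal up to an absolute constant, already with two categories (Theorem~\ref{thm:lower}).
\item For fully observed data we give a deterministic rounding with $k^{2+O(1/\gamma)}$ groups, and show that $k^{2+\Omega(1/\gamma)}$ are necessary (Theorem~\ref{thm:full}). Thus $k^{2+\delta}$ groups give a bounded loss for every $\delta>0$, while $O(k^2)$ groups do not.
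\item We extend the nearly quadratic bound to gapless reads with arbitrary lengths and positions (Theorem~\ref{thm:reads}).
\end{itemize}

Section~\ref{sec:form} defines the relaxations and compares them at equal latent dimension. Section~\ref{sec:tvr} treats arbitrary observation patterns, Section~\ref{sec:full} fully observed matrices, and Section~\ref{sec:reads} sequencing reads. Section~\ref{sec:end} lists the questions that remain.

\section{Problem formulation}\label{sec:form}

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$. An instance is an $n\times m$ matrix $R$ with entries in $[l]$, observed on $\Omega\subseteq[n]\times[m]$. The \emph{mask} of row $i$ is $\Omega_i=\{j:(i,j)\in\Omega\}$, and $\mathcal R_{ij:}=e_{R_{ij}}$ for $j\in\Omega_i$. The cost of a string $y\in[l]^m$ for row $i$ is
\[
d_i(y)=|\{j\in\Omega_i:y_j\ne R_{ij}\}|.
\]
We write $d_H$ for the Hamming distance and $\|\cdot\|$ for the Euclidean norm. The symbols $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ denote entropy, mutual information, relative entropy and total variation distance. Logarithms are natural unless a base is shown.

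In binary examples the categories are $0$ and $1$. An entry whose fitted distribution gives mass $\varepsilon$ to the wrong bit then contributes exactly $\varepsilon^2$ to $f$.

\subsection{Partial and full relaxations}

For $U\in\mathbb R^{n\times k}$ and $\V\in\mathbb R^{k\times m\times l}$, put $(U\V)_{ij:}=\sum_pU_{ip}\V_{pj:}$. We consider three problems:
\begin{align}
\OPT_k&=\min\{f(U,\V):\ U_{i:}\text{ and }\V_{pj:}\text{ are one-hot}\},\tag{P0}\\
\PAR_k&=\min\{f(U,\V):\ U_{i:}\text{ are one-hot, }\V_{pj:}\text{ are probability vectors}\},\tag{P1}\\
\REL_k&=\min\{f(U,\V):\ U_{i:}\text{ and }\V_{pj:}\text{ are probability vectors}\}.\tag{P2}
\end{align}
The first two are those of \cite{ZL}. Equivalently, $\OPT_K$ is the minimum of $\sum_i\min_{y\in\mathcal C}d_i(y)$ over sets $\mathcal C$ of at most $K$ strings. We write $f_i$ for the contribution of row $i$ to $f$.

\begin{definition}
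For $K\ge k$, the \emph{rounding gap} $\Gamma(k,K)$ is the least $\gamma$ such that $\OPT_K\le\gamma\,\REL_k$ for all instances. We denote by $K_{\rm full}(k,\gamma)$ the least $K$ such that $\OPT_K\le\gamma\,\REL_k$ for all fully observed instances.
\end{definition}

At equal latent dimension, the comparison is elementary.

\begin{proposition}\label{prop:equal}
We have $\PAR_k\le\OPT_k\le2\,\PAR_k$ and $\REL_k\le\PAR_k\le k\,\REL_k$. In particular, $\Gamma(k,k)\le2k$.
\end{proposition}

\begin{proof}
The first inequality of each pair follows from inclusion of the feasible sets. Suppose that a group has $N$ observations in some column, with category frequencies $\pi$. The best discrete fiber costs $N(1-\max_w\pi_w)$, and the best relaxed fiber costs $N(1-\|\pi\|^2)/2$. Since $\|\pi\|^2\le\max_w\pi_w$, we get $\OPT_k\le2\,\PAR_k$.

Now take a feasible point of (P2) and a row $i$. For $j\in\Omega_i$, the vectors $r_{pj}=e_{R_{ij}}-\V_{pj:}$ are nonnegative in coordinate $R_{ij}$ and nonpositive elsewhere. Hence $\langle r_{pj},r_{p'j}\rangle\ge0$, and
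\[
2f_i=\sum_{j\in\Omega_i}\Big\|\sum_pU_{ip}r_{pj}\Big\|^2
\ge\sum_pU_{ip}^2\sum_{j\in\Omega_i}\|r_{pj}\|^2
\ge\frac1k\min_p\sum_{j\in\Omega_i}\|r_{pj}\|^2.
\]
Assigning each row to a minimizing $p$ gives $\PAR_k\le k\,\REL_k$.
\end{proof}

\subsection{Voting representation}

Fix a feasible point $(U,\V)$ of (P2), and write $u_i=U_{i:}$. Round each component to a string $v_p\in[l]^m$ by choosing $v_{pj}\in\arg\max_w\V_{pjw}$. We say that $p$ is \emph{wrong for} $(i,j)$ if $j\in\Omega_i$ and $v_{pj}\ne R_{ij}$. Define
\[
\varepsilon_{ij}=\sum_{p\text{ wrong for }(i,j)}u_{ip},\qquad c_i=\sum_j\varepsilon_{ij}^2.
\]
The \emph{vote} $[x,y,z]$ of three strings has $j$-th entry $x_j$ if $x_j=y_j$, and $z_j$ otherwise. Whenever two of the three entries agree, the vote takes their common value.

\begin{proposition}\label{prop:vote}
For each row $i$, the following hold.
\begin{itemize}
\item[(i)] $c_i\le8f_i$.
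\item[(ii)] $\sum_pu_{ip}^2d_i(v_p)\le c_i$. Hence $\min_pd_i(v_p)\le c_i/\|u_i\|^2\le kc_i$.
\item[(iii)] $\sum_{a,b,c}u_{ia}u_{ib}u_{ic}\,d_i([v_a,v_b,v_c])\le3c_i$.
\end{itemize}
\end{proposition}

\begin{proof}
If $p$ is wrong for $(i,j)$, then $\V_{pj:}$ gives mass at most $1/2$ to $R_{ij}$. So coordinate $R_{ij}$ of the residual at $(i,j)$ is at least $\varepsilon_{ij}/2$, which proves (i). Dropping the cross terms of $\varepsilon_{ij}^2$ gives (ii). A vote errs only if two of its members are wrong. For three independent draws from $u_i$ this has probability at most $3\varepsilon_{ij}^2$, which proves (iii).
\end{proof}

Part (iii) is the classical error reduction by a majority of three \cite{vN}. It already gives $\OPT_{k^3}\le24\,\REL_k$. The rest of the paper determines when fewer groups are enough.

\section{TVR: Triple-vote rounding}\label{sec:tvr}

\subsection{Upper bound: Sampling the triples}

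All rows must share one list of representatives, although their weights $u_i$ differ. We therefore sample triples uniformly and reweight them separately for each row in the analysis, as in coding by importance sampling \cite{HPH}.

\begin{algorithm}[H]
\caption{Triple-vote rounding: $\mathcal C\gets\textbf{TVR}(\V,J)$}\label{alg:tvr}
\begin{algorithmic}[1]
\REQUIRE Relaxed tensor $\V$ and a number $J\ge1$ of additional groups.
\STATE Compute $v_1,\dots,v_k$.
\STATE Draw $J$ independent uniform triples $(a,b,c)\in[k]^3$.
\ENSURE The set $\mathcal C$ consisting of $v_1,\dots,v_k$ and the $J$ votes $[v_a,v_b,v_c]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every row $i$, the output of Algorithm~\ref{alg:tvr} satisfies
\[
\E\min_{y\in\mathcal C}d_i(y)\le\big(6+(4/J)^{1/3}k\big)c_i.
\]
Consequently, $\Gamma(k,K)\le48+16k/(K-k+1)^{1/3}$ for all $K\ge k\ge1$.
\end{theorem}

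\begin{proof}
Put $s=\|u_i\|^{-2}$ and $\theta=(4/J)^{1/3}k$. For a triple $T=(a,b,c)$, let $w_T=u_{ia}u_{ib}u_{ic}$ and $v_T=[v_a,v_b,v_c]$. Let $W=\sum w_T$ and $Z=\sum w_Td_i(v_T)$, both summed over the sampled triples. Then
\[
\E W=\frac J{k^3},\qquad \operatorname{Var}W\le\frac J{s^3k^3},\qquad \E Z\le3c_i\,\E W,
\]
where the last bound is Proposition~\ref{prop:vote}(iii).

If $W\ge\E W/2$, some sampled vote costs at most $Z/W\le2Z/\E W$. This case contributes at most $6c_i$ to the expectation. By Chebyshev's inequality, the other case has probability at most $\min\{1,\theta^3/s^3\}$. There we use a component, at cost at most $sc_i$ by Proposition~\ref{prop:vote}(ii). Since $s\min\{1,\theta^3/s^3\}\le\theta$, the first claim follows.

For $K>k$, take $J=K-k$, sum over the rows, and use $c_i\le8f_i$ and $4/J\le8/(J+1)$. For $K=k$, use Proposition~\ref{prop:equal}.
\end{proof}

\subsection{Optimality analysis}

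We now show that no other choice of representatives does better in the worst case. The main step is that a large family of rows in which no component is frequent cannot be served by a single representative.

For even $q$, let $\mathcal B_q$ be the set of functions $[q]\to\{0,1\}$ that take each value $q/2$ times. Given a nonempty set $F\subseteq[q]^r$ and a bit $b$, define a distribution $P_b^F$ on $\mathcal B_q^r$ as follows. Draw $z$ uniformly from $F$, and then draw $x=(x_1,\dots,x_r)$ uniformly subject to $x_i(z_i)=b$ for all $i$.

\begin{proposition}\label{prop:overlap}
Let $M=10^8$. There is an absolute constant $q_0\ge M$ with the following property. Let $q\ge q_0$ be even, let $r\ge1$, and let $F\subseteq[q]^r$ have density $\alpha\ge(M/q)^3$. Suppose that no coordinate takes any one value on more than $|F|/M$ members of $F$. Then $\mathrm{TV}(P_0^F,P_1^F)\le1/2$.
\end{proposition}

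\begin{proof}
Let $\nu$ be uniform on $\mathcal B_q^r$. It suffices to show that $\chi^2(P_b^F\|\nu)\le1/4$, because then $\mathrm{TV}(P_b^F,\nu)\le1/4$ for both bits. Unless stated otherwise, expectations are over $z$ uniform in $F$. Put
\[
\xi_i=e_{z_i}-\tfrac1q\one\in\mathbb R^q,\qquad \xi=(\xi_1,\dots,\xi_r),\qquad
T_S=\Big\|\E\bigotimes_{i\in S}\xi_i\Big\|^2\quad(S\subseteq[r]).
\]

\emph{Step 1: expansion.} Given $z$, the density of $x$ relative to $\nu$ is $\prod_i(1+(-1)^{x_i(z_i)+b})$. Under $\nu$, the signs $(-1)^{x_i(w)}$ have mean zero, and two distinct signs with the same $i$ have correlation $-1/(q-1)$. With $\xi'$ an independent copy of $\xi$, it follows that
\begin{equation}\label{eq:chi}
\chi^2(P_b^F\|\nu)=\E\prod_i\Big(1+\frac q{q-1}\langle\xi_i,\xi_i'\rangle\Big)-1
=\sum_{S\ne\emptyset}\Big(\frac q{q-1}\Big)^{|S|}T_S.
\end{equation}
Since $1+q\langle\xi_i,\xi_i'\rangle=q\one_{\{z_i=z_i'\}}$, we also have $\sum_Sq^{|S|}T_S=1/\alpha$. So the terms of \eqref{eq:chi} with $|S|\ge3$ sum to at most $1/(\alpha(q-1)^3)\le8/M^3$.

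\emph{Step 2: linear forms.} Let $\eta=10^{-2}$, so that $M=\eta^{-4}$. We claim that
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{\|a\|\le1}\E\langle a,\xi\rangle^2\le132\eta^2.
\end{equation}
Write $a=a'+a''$, where $a'$ consists of the entries of absolute value greater than $\eta$. There are at most $\eta^{-2}$ of them. Each coordinate of $\xi$ has second moment at most $1/M+1/q^2\le2/M$. The Cauchy--Schwarz inequality therefore gives $\E\langle a',\xi\rangle^2\le2\eta^2$.

Let $Z=\langle a'',\xi\rangle$ and $\lambda=\log q/(2\eta)$. When $z$ is uniform on all of $[q]^r$, independence and $\log x\le x-1$ give
\[
\log\E_{[q]^r}e^{\pm\lambda Z}
\le\frac1q\sum_{i,w}\big(e^{\pm\lambda a''_{iw}}-1\mp\lambda a''_{iw}\big)
\le\frac{\lambda^2e^{\lambda\eta}}{2q}
=\frac{\log^2q}{8\eta^2\sqrt q}\le\log2,
\]
provided $q_0$ is large. On $F$ we thus have $\E e^{\lambda|Z|}\le4/\alpha\le4q^3$. The function $\log^2(e+x)$ is concave for $x\ge0$, so
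\[
\lambda^2\E Z^2\le\log^2(e+4q^3)\le16\log^2q.
\]
Hence $\E Z^2\le64\eta^2$, and $\kappa\le2(2+64)\eta^2$. By duality, every real random variable $g$ satisfies
\begin{equation}\label{eq:dual}
\|\E[g\xi]\|^2\le\kappa\,\E g^2.
\end{equation}

\emph{Step 3: sets of size one and two.} Taking $g=1$ in \eqref{eq:dual} gives $\sum_{|S|=1}T_S\le\kappa$. Let $\pi_j$ be the conditional law of $z_j$ given $z_1,\dots,z_{j-1}$, and put $g_j=\pi_j-\one/q$. For $i<j$ we have $\E[\xi_i\otimes\xi_j]=\E[\xi_i\otimes g_j]$. Therefore
\begin{equation}\label{eq:two}
\sum_{|S|=2}T_S\le\sum_{j,w}\|\E[g_{jw}\xi]\|^2\le\kappa\sum_j\E\|g_j\|^2.
\end{equation}
The function $\psi(x)=x\log(qx)-x+1/q$ has $\psi(1/q)=\psi'(1/q)=0$ and a decreasing second derivative. By Taylor's formula with integral remainder, $\psi(x)/(x-1/q)^2$ is decreasing. Its value at $x=1$ is at least $\log q-1$. Summing over the entries of $\pi_j$ gives
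\[
\mathrm{KL}(\pi_j\|\one/q)\ge(\log q-1)\|g_j\|^2.
\]
By the chain rule, $\sum_j\E\,\mathrm{KL}(\pi_j\|\one/q)=\log(1/\alpha)\le3\log q$. So the right side of \eqref{eq:two} is at most $4\kappa$.

Finally, $(q/(q-1))^2\le2$. By \eqref{eq:chi} and \eqref{eq:kappa}, $\chi^2(P_b^F\|\nu)\le10\kappa+8/M^3<1/4$.
\end{proof}

To apply the proposition, we fix frequent coordinates until none remains. This device is familiar from sunflower theory \cite{ALWZ}, where second moments of planted distributions have also been used \cite{MNSZ}.

\begin{theorem}\label{thm:lower}
For all $K\ge k\ge1$,
\[
\Gamma(k,K)=\Theta\Big(1+\frac{k}{(K-k+1)^{1/3}}\Big),
\]
with absolute implied constants. The lower bound holds for binary matrices.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The $N\times N$ identity matrix has $\OPT_K\ge N-K$ and $\REL_k\le N$, so $\Gamma(k,K)\ge1$.

Put $J=K-k$, and let $q$ be the least even integer with $q\ge C_0(J+1)^{1/3}$. We choose the absolute constant $C_0$ so large that
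\begin{equation}\label{eq:q}
q\ge q_0,\qquad J+q\le\frac{q^3}{2M^3}.
\end{equation}
It remains to show that $\Gamma(k,K)\ge k/(16q)$. Let $s=\lfloor k/q\rfloor$. If $s<3$, the bound follows from $\Gamma\ge1$. Assume $s\ge3$.

\emph{The instance.} The columns are the points $x\in\mathcal B_q^s$. There is a \emph{main row} for each $z\in[q]^s$. It is observed at $x$ if the pattern $(x_1(z_1),\dots,x_s(z_s))$ is constant with at most one exception, and its entry is then the majority bit. There are $2(s+1)$ such patterns, and they occur equally often. Each main row thus has $\omega=2(s+1)2^{-s}m$ observations.

For $(i,w)\in[s]\times[q]$, define the string $v_{i,w}(x)=x_i(w)$. These $sq\le k$ strings are distinct. For each of them, add $q^sm$ fully observed copies as \emph{anchor rows}.

\emph{The relaxed cost.} Use the $v_{i,w}$ as components, so that the anchors are fitted exactly. Give row $z$ weight $1/s$ on each $v_{i,z_i}$. An observation costs $1/s^2$ if its pattern has an exception, and zero otherwise. Hence
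\begin{equation}\label{eq:rel}
\REL_k\le\frac{q^s\omega}{s(s+1)}.
\end{equation}

\emph{One string serves few rows.} Say that $y$ \emph{serves} $z$ if $d_z(y)<\omega/(4(s+1))$. We claim that the set of main rows served by any given $y$ has density at most $(M/q)^3$.

Suppose otherwise. As long as some unfixed coordinate takes one value on more than a $1/M$ fraction of the current set, restrict to that value and regard the coordinate as fixed. Each step multiplies the density in the unfixed coordinates by more than $q/M\ge1$. After three steps this density would exceed one. So the process stops with at most two fixed coordinates, and the remaining set $F$, viewed in the unfixed coordinates, satisfies the hypotheses of Proposition~\ref{prop:overlap}.

Assign distinct bits to the fixed coordinates. For $b\in\{0,1\}$, extend this assignment by $b$ on all other coordinates. The resulting pattern has at most one entry different from $b$, so it is observed and has label $b$. Draw $z$ uniformly from $F$, and then draw a uniform column on which $z$ has this pattern. The column has law $\nu'\otimes P_b^F$, where the law $\nu'$ of the blocks $x_i$ at the fixed coordinates does not depend on $b$. Counting the errors on these two patterns alone, we obtain
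\[
\E_{z\in F}\frac{d_z(y)}\omega
\ge\frac{(\nu'\otimes P_0^F)(y\ne0)+(\nu'\otimes P_1^F)(y\ne1)}{2(s+1)}
\ge\frac{1-\mathrm{TV}(P_0^F,P_1^F)}{2(s+1)}
\ge\frac1{4(s+1)}.
\]
This contradicts the fact that $y$ serves every row in $F$, and proves the claim.

\emph{The discrete cost.} No $v_{i,w}$ serves a main row $z$. Indeed, if $w=z_i$, it errs on a $1/(s+1)$ fraction of the observations. If $w\ne z_i$, then given the pattern of $z$, the bit $x_i(w)$ takes each value with probability at least $(q/2-1)/(q-1)\ge1/3$.

A solution that omits some $v_{i,w}$ pays at least $q^sm$ on the anchors. Any other solution has at most $K-sq\le J+q$ further representatives. By the claim and \eqref{eq:q}, these serve at most half of the main rows. In both cases the cost is at least $q^s\omega/(8(s+1))$. Together with \eqref{eq:rel}, this gives $\Gamma(k,K)\ge s/8\ge k/(16q)$.
\end{proof}

\begin{remark}\label{rem:poly}
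For a fixed loss, the cubic lower bound holds on matrices of polynomial size. Fix $s\ge3$, let $q$ be large and even, and take $k=sq$ and $K=\lfloor q^3/(2M^3)\rfloor$. The anchors are now unnecessary, so $n=q^s$. For each of the $K^n$ assignments of rows to groups, the optimal cost is a sum of column costs in $[0,n]$, with mean at least $2^{-s}n/4$. Sample $O(4^sn\log(2K))$ columns independently. By Hoeffding's inequality and a union bound, with probability greater than $1/2$ none of these means falls below half its value. By Markov's inequality, with probability at least $1/2$ the mean cost of our relaxed solution at most doubles. So some instance with $n,m\le k^{O(s)}$ has ratio at least $s/32$.
\end{remark}

\section{Enhanced rounding: Exploiting complete observations}\label{sec:full}

A pair of components drawn from $u_i$ predicts row $i$ well wherever the two agree. The third member of a vote only breaks ties. We show that, without missing entries, a short list of tie-breakers for each pair is enough. We work with nested and interval masks, as these are needed again in Section~\ref{sec:reads}.

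\subsection{Tie-breaking by a random walk}

The tie-breaker will be the endpoint of a walk that moves between rows through shared pairs. Its error grows only linearly with the length of the walk, while the information it adds to the pair becomes small. The latter step uses the entropy-increment method from the theory of random walks and harmonic functions \cite{KV,BDKY}.

Throughout this subsection, $t\ge1$ is an integer and $S$ is a nonempty set of rows with $c_i\le\sigma$, where $\sigma>0$. Let $X$ be uniform in $S$. Given $X$, let $A=(a,b)$ consist of two independent draws from $u_X$.

\begin{proposition}\label{prop:walk}
Suppose that the masks of the rows in $S$ are totally ordered by inclusion. Then there is a random string $Y$, conditionally independent of $A$ given $X$, such that
\[
\Pr\big(d_X([v_a,v_b,Y])>96t\sigma\big)\le\frac18,
\qquad I(X;Y\mid A)\le\frac2t\log k+2\log(16t).
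\]
\end{proposition}

\begin{proof}
\emph{The walk.} Put $L=16t$. For each value of $A$, lay the rows along $[0,1]$ in order of increasing mask, giving row $i$ an interval of length $\Pr(X=i\mid A)$. Cut $[0,1]$ into $L$ equal parts. Let $B\in\{0,\dots,L-1\}$ index the part containing a uniform point of the interval of $X$. Then $B$ is uniform given $A$, and a row meeting a later part has a mask containing that of any row meeting an earlier part.

Start from a uniform row $X_{-1}\in S$. Given $X_h$, draw $(A_h,B_h)$ from the law of $(A,B)$ given $X=X_h$. Then draw $X_{h+1}$ from the law of $X$ given $(A,B)=(A_h,B_h+1)$, with addition modulo $L$. Since $B$ is uniform given $A$, both $(X_h,A_h,B_h)$ and $(X_{h+1},A_h,B_h+1)$ have the law of $(X,A,B)$. In particular, the chain is stationary. We identify $(X,A,B)$ with $(X_0,A_{-1},B_{-1}+1)$.

\emph{The information.} Let $D_r=I(X_0;X_r)\ge0$. We have $D_1\le H(A_0,B_0)\le\log(k^2L)$. By telescoping, some $r\in[t]$ satisfies $D_r-D_{r+1}\le\log(k^2L)/t$. Let $Y$ be row $X_r$, with a fixed category in its missing positions. The Markov chain $X_{-1}\to(A,B)\to X_0\to X_r$ gives the required conditional independence, and also
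\[
I(X_0;X_r\mid A,B)=D_r-I(A,B;X_r)\le D_r-D_{r+1}.
\]
Removing the conditioning on $B$ adds at most $\log L$. This proves the information bound.

\emph{The error.} Let $G$ be the event that $B_h\ne L-1$ for all $0\le h<r$. It fails with probability at most $1/16$. On $G$ we have $\Omega_{X_0}\subseteq\dots\subseteq\Omega_{X_r}$.

Suppose that $G$ holds and the vote errs at $j\in\Omega_{X_0}$. Either both members of $A$ are wrong for $(X_0,j)$, or one is wrong and $R_{X_hj}\ne R_{X_{h+1}j}$ for some $0\le h<r$. So one of the following occurs:
\begin{itemize}
\item[(a)] both members of $A$ are wrong for $(X_0,j)$;
\item[(b)] for some such $h$, a member of $A$ is wrong for $(X_0,j)$ and a member of $A_h$ is wrong for $(X_h,j)$;
\item[(c)] for some such $h$, both members of $A_h$ are wrong for $(X_{h+1},j)$.
\end{itemize}
We bound these events without conditioning on $G$. Event (a), and event (c) for each fixed $h$, have probability at most $\E\varepsilon_{Xj}^2$. Given $(X_0,X_h)$, the pairs $A$ and $A_h$ are independent, with laws $u_{X_0}^{\otimes2}$ and $u_{X_h}^{\otimes2}$. So event (b) for a fixed $h$ has probability at most
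\[
4\,\E[\varepsilon_{X_0j}\varepsilon_{X_hj}]\le4\,\E\varepsilon_{Xj}^2,
\]
by the Cauchy--Schwarz inequality and stationarity. Summing over $h$ and $j$ gives
\[
\E\big[\one_G\,d_X([v_a,v_b,Y])\big]\le(1+5r)\sigma\le6t\sigma.
\]
By Markov's inequality, the probability in the statement is at most $1/16+1/16$.
\end{proof}

A tie-breaker that carries little information about its row must work for many rows. Define
\[
\Lambda=4(16t)^8k^{8/t}.
\]

\begin{proposition}\label{prop:cover}
Suppose that the masks of the rows in $S$ are intervals with a common site. Let $\mathcal A\subseteq[k]^2$ satisfy $\Pr(A\in\mathcal A)\ge3/4$. Then some string $y$ has $d_i(y)\le192t\sigma$ for at least $|S|/(|\mathcal A|\Lambda)$ rows $i\in S$.
\end{proposition}

\begin{proof}
Split the columns just after the common site. On each side the masks are nested, and restriction does not increase $c_i$. Apply Proposition~\ref{prop:walk} to each side. Given $X$, draw the two strings independently of each other and of $A$, and let $Y$ be their concatenation. By this conditional independence and subadditivity of entropy,
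\[
I_0:=I(X;Y\mid A)\le\frac4t\log k+4\log(16t).
\]
Let $P$ be the law of $(X,A,Y)$. The event
\[
E=\{A\in\mathcal A,\ d_X([v_a,v_b,Y])\le192t\sigma\}
\]
has $P(E)\ge3/4-2/8=1/2$. Let $Q$ be the law with the same $(X,A)$ and $(Y,A)$ marginals under which $X$ and $Y$ are independent given $A$. The data processing inequality gives
\[
I_0=\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.
\]
Thus $Q(E)\ge e^{-2I_0}/4\ge1/\Lambda$. On the other hand,
\begin{align*}
Q(E)&=\sum_{(p,p')\in\mathcal A}\sum_y P\big(Y=y\mid A=(p,p')\big)\,
P\big(A=(p,p'),\ d_X([v_p,v_{p'},y])\le192t\sigma\big)\\
&\le|\mathcal A|\max_yP\big(d_X(y)\le192t\sigma\big).
\end{align*}
Comparing the two bounds proves the proposition.
\end{proof}

\subsection{Greedy filtering for fully observed data}

The walk is needed only in the analysis. The algorithm is the standard filtering step for metric clustering, which goes back to Lin and Vitter \cite{LV}.

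\begin{algorithm}[H]
\caption{Rounding of fully observed data: $\mathcal C\gets\textbf{Filter}(R,U,\V,t)$}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE Fully observed matrix $R$, a feasible point $(U,\V)$ of (P2), and an integer $t\ge1$.
\STATE Compute $c_1,\dots,c_n$, and set $\mathcal C=\emptyset$.
\FOR{each row $i$, in order of nondecreasing $c_i$}
\STATE Add $R_{i:}$ to $\mathcal C$ if $d_i(y)>800tc_i$ for all $y\in\mathcal C$.
\ENDFOR
\ENSURE The set $\mathcal C$ of representatives.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:full}
The following hold for fully observed matrices.
\begin{itemize}
\item[(i)] The output of Algorithm~\ref{alg:filter} has $\min_{y\in\mathcal C}d_i(y)\le6400tf_i$ for every row $i$, and
\[
|\mathcal C|\le k+4(16t)^8k^{2+8/t}(10+2\log_2k).
\]
\item[(ii)] There is an absolute constant $C$ such that, for every $\gamma\ge6400$ and all $k\ge k_0(\gamma)$,
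\[
k^{2+1/(6\gamma)}\le K_{\rm full}(k,\gamma)\le k^{2+C/\gamma}.
\]
The lower bound holds for binary matrices and for every $\gamma\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i): The cost bound follows from the selection rule and $c_i\le8f_i$. Any two selected rows satisfy
\begin{equation}\label{eq:sep}
d_H(R_{i:},R_{i':})>800t\max\{c_i,c_{i'}\}.
\end{equation}
By the triangle inequality, for each $p$ at most one selected row has $d_i(v_p)\le400tc_i$. Set these rows aside. There are at most $k$ of them, and by Proposition~\ref{prop:vote}(ii) they include all selected rows with $c_i=0$. Divide the other selected rows into classes $S_\sigma$, with $\sigma\in2^{\mathbb Z}$, according to $\sigma/2<c_i\le\sigma$. Put
\[
\mathcal A_\sigma=\{(a,b):\ \sigma<d_H(v_a,v_b)\le512k^2\sigma\}.
\]

Fix $i\in S_\sigma$, and draw $a,b$ independently from $u_i$. The number of columns where both are wrong has mean $c_i$. With probability at least $7/8$ it is at most $8c_i$, and then
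\[
d_H(v_a,v_b)\ge d_i(v_a)-8c_i>392c_i>\sigma.
\]
Also with probability at least $7/8$, both $u_{ia}$ and $u_{ib}$ are at least $1/(16k)$. In that case Proposition~\ref{prop:vote}(ii) bounds each of $d_i(v_a)$ and $d_i(v_b)$ by $256k^2\sigma$. Hence $(a,b)\in\mathcal A_\sigma$ with probability at least $3/4$.

Proposition~\ref{prop:cover} therefore applies to each nonempty $S_\sigma$. By \eqref{eq:sep}, rows of $S_\sigma$ are more than $400t\sigma$ apart, so no string is within $192t\sigma$ of two of them. It follows that $|S_\sigma|\le|\mathcal A_\sigma|\Lambda$. Each pair belongs to at most $10+2\log_2k$ of the sets $\mathcal A_\sigma$. Summing over $\sigma$ proves (i).

(ii): For the upper bound take $t=\lfloor\gamma/6400\rfloor$. For large $k$, the bound in (i) is at most $k^{2+9/t}$.

For the lower bound, let $s=\lfloor10\gamma\rfloor+1$. For large $k$, Bertrand's postulate gives a prime $q\ge s$ with
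\[
\tfrac12(k/s)^{1/(s-1)}\le q\le(k/s)^{1/(s-1)}.
\]
Fix $Z\subseteq\mathbb F_q^2$ of size $\lfloor q/s\rfloor^2$. The rows are indexed by $z\in Z^s$, with coordinates in $\mathbb Z_s$. The columns are indexed by $(i,w)\in\mathbb Z_s\times Z$, and the entry is $\one_{\{z_i=w\}}$. The $n=|Z|^s$ rows are distinct, so $\OPT_K\ge n/2$ whenever $K\le n/2$.

For $\lambda\in\mathbb F_q$, put $\phi_\lambda(w)=w_2-\lambda w_1$. Two distinct points have the same image for at most one $\lambda$. A component is specified by a slope $\lambda$, an index $h\in\mathbb Z_s$, and values $g_i\in\mathbb F_q$ for $i\notin\{h,h+1\}$. Its entry at $(i,w)$ is one exactly when $i\notin\{h,h+1\}$ and $\phi_\lambda(w)=g_i$. There are $sq^{s-1}\le k$ components.

Fit row $z$ by choosing $(\lambda,h)$ uniformly and setting $g_i=\phi_\lambda(z_i)$. The mass on the wrong bit is $2/s$ in each column $(i,z_i)$, and at most $1/q$ in every other column. Therefore
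\[
\REL_k\le ns\Big(\frac4{s^2}+\frac{|Z|}{q^2}\Big)\le\frac{5n}s.
\]
Since $s/10>\gamma$, we conclude that $K_{\rm full}(k,\gamma)>n/2\ge c(s)k^{2+2/(s-1)}$ for some $c(s)>0$. Finally, $2/(s-1)\ge1/(5\gamma)$, which proves the claim for large $k$.
\end{proof}

\section{Application to viral quasispecies analysis}\label{sec:reads}

In quasispecies reconstruction the rows are aligned reads and the representatives are strains. A read is \emph{gapless} if its mask is an interval. This property is preserved when non-informative sites are deleted. The next result shows that gapless reads behave almost like complete data, with no assumption on noise, coverage or strain frequencies.

\begin{theorem}\label{thm:reads}
Suppose that all reads are gapless, and let $k\ge2$ and $t\ge1$ be integers. Then $\OPT_K\le3088t\,\REL_k$ for some
\[
K\le k+\big\lceil4(16t)^8k^{2+8/t}\log k\big\rceil\,\log_2(2m)\,\log_2(4km).
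\]
\end{theorem}

\begin{proof}
Take an optimal point of (P2), and include $v_1,\dots,v_k$ among the strains. Costs are integers, so by Proposition~\ref{prop:vote}(ii) a read with $c_i<1/k$ is matched exactly by one of them. Every other read has $1/k\le c_i\le m$. Give it the scale $\sigma\in2^{\mathbb Z}$ with $\sigma/2<c_i\le\sigma$. At most $\log_2(4km)$ scales occur.

The \emph{center} of such a read is its unique site $j$ divisible by the highest power of two, say $2^h$. We call $h$ its \emph{level}. There are at most $\log_2(2m)$ levels. The read lies in the open window $(j-2^h,j+2^h)$, and distinct centers of the same level have disjoint windows.

Let $S$ be the set of reads with a given center and a given scale $\sigma$. Apply Proposition~\ref{prop:cover} with $\mathcal A=[k]^2$, remove the reads that cost at most $192t\sigma$ against the resulting string, and repeat. After $N=\lceil k^2\Lambda\log k\rceil$ rounds, at most $|S|/k$ reads remain. Each of these costs at most $k\sigma$ against some $v_p$. The total cost of $S$ is thus at most
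\[
(192t+1)\sigma|S|\le386t\sum_{i\in S}c_i\le3088t\sum_{i\in S}f_i.
\]

For a fixed level and scale, the windows are disjoint. So for each $r\in[N]$, the $r$-th strings of all centers can be restricted to their windows and combined into one strain. This uses $N$ strains for each level and scale, which gives the stated bound on $K$.
\end{proof}

\begin{remark}
Fully observed rows are gapless, so the lower bound of Theorem~\ref{thm:full} applies here too. Its instances have $m$ polynomial in $k$, as do those of Remark~\ref{rem:poly}. The exponents $2+\Theta(1/\gamma)$ for gapless reads and $3$ for arbitrary masks are therefore separated on matrices of polynomial size.
\end{remark}

\section{Conclusion}\label{sec:end}

We have determined how many latent groups a relaxed categorical factorization is worth. Relaxing the representatives alone changes the optimum by at most a factor two. Once the assignments are relaxed too, $k$ components can do the work of order $k^3$ groups, and no more. For complete data and gapless reads, the exponent drops to $2+\Theta(1/\gamma)$.

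These are worst-case results, and we have not optimized their constants. The algorithms round any given feasible point of (P2), but do not solve that nonconvex problem. It remains open whether the logarithms of $m$ in Theorem~\ref{thm:reads} are necessary, whether paired-end reads also admit a nearly quadratic bound, and what the exact gap is for complete data when $k\ll K\le k^2$.

\end{document}
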